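# Algebraic Decision Tree Counting in Polynomial Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algebraic Decision Tree Counting (ADTC) sums semiring weights over all decision trees of depth at most $\Delta$ on $n$ features that satisfy a constraint on $d$ metrics. Arimura's main theorem solves it in $O^*(Mn^{O(\Delta)})$ operations while storing tensors with $M=m_*^d$ cells, where $m_*$ is the range of a metric. We remove this exponential factor from the space bound. Over every commutative ring, for metrics combined by sums, maxima or minima, we give a deterministic algorithm that stores polynomially many ring elements. It takes $O^*(M(2n)^\Delta)$ operations for a class of constraints that includes the usual accuracy, size and group fairness requirements. An arbitrary constraint costs a further factor of at most $\sqrt M$. The result extends to deciding, counting and error minimization. We also determine the time–space trade-off when subtraction is unavailable. In the worst case, a semiring program with $W\le M^{1-\varepsilon}$ registers needs $(M/W)^{(1-\varepsilon)\Delta}$ operations, and we match this exponent asymptotically. The lower bound is unconditional.

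## 1 Introduction

Many different decision trees can fit one dataset almost equally well while disagreeing in size, error pattern or treatment of protected groups. Assessing such a *Rashomon set* requires aggregating over all of its members. Arimura [1] formulated this task as *Algebraic Decision Tree Counting* (ADTC), which covers deciding, counting and optimization in one semiring computation.

The main theorem of that paper [1, Theorem 3] gives time $O^*(m_*^d\,n^{O(\Delta)}\,t_R)$ and space $O^*(m_*^d\,s_R)$, where $t_R$ and $s_R$ are the costs of one operation and one element of the semiring $R$. The algorithm stores *model behavior tensors*, which have one cell for each vector of metric values. Its space bound is therefore polynomial only when the number $d$ of metrics is fixed. In a fairness analysis, however, $d$ grows with the number of groups.

We show that the tensors need not be stored. Write $M$ for the number of cells and $B=(2n)^\Delta$. Our contributions are the following.

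- **Polynomial space.** In Sec. 3, we solve ADTC in $O^*(s_R)$ space over any commutative ring, for a class of metrics that includes every primitive metric used in [1] (Theorem 1). For *narrow* constraints, the time is at most $O^*(MB\,t_R)$, and it is smaller when the constraint confines the metrics to a small downward-closed set. For arbitrary constraints, we obtain a trade-off that reaches polynomial space.

- **Fairness constraints and other semirings.** In Sec. 4, we show that common requirements on any number of groups are narrow. We then carry Theorem 1 over to the Boolean, counting and min-plus tasks of [1], and give a trade-off valid for all semirings and all decomposable metrics (Theorem 2).

- **A matching lower bound.** In Sec. 5, we prove that the exponent in the latter trade-off is asymptotically optimal for algorithms that only add and multiply weights (Theorem 3). Thus Theorem 1 has no counterpart that uses only semiring operations.

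| Result | Setting | Operations | Stored elements |
|---|---|---|---|
| [1, Theorem 3] | semiring | $O^*(Mn^{O(\Delta)})$ | $O^*(M)$ |
| Theorem 1(1) | ring, narrow constraint | $O^*(MB)$ | $O^*(1)$ |
| Theorem 1(2) | ring, any constraint | $O^*(MB+M\sqrt{MB/W})$ | $O^*(W)$, any $W\ge1$ |
| Theorem 2 | semiring | $O^*(MBq^\Delta)$ | $O^*(M/q)$ |
| Theorem 3 | semiring, lower bound | $\ge (M/W)^{(1-\varepsilon)\Delta}$ | $W\le M^{1-\varepsilon}$ |

These results concern the cost of the metrics. They do not lower the exponent of $n$.

### 1.1 Related work

**Optimal trees and Rashomon sets.** Dynamic programming for optimal trees includes DL8 [2] and its extensions to nonlinear metrics [3] and fairness constraints [4]. These extensions keep sets of metric vectors for each subproblem. TreeFARMS [5], PRAXIS [6] and ArborEnum [7] build representations of Rashomon sets. To our knowledge, none of these works bounds its memory by a polynomial in the number of metrics.

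**Saving space by evaluation.** The closest earlier method is that of Lokshtanov and Nederlof [8], who run a convolution recurrence at one transform point at a time. We follow this idea. Applied directly to ADTC, their Fourier method extracts one integer coefficient, using a grid large enough for the *uncapped* sums. Our algorithm aggregates over a whole constraint, works in every commutative ring, and uses at most one point per cell of the capped tensor.

Our treatment of overflow adapts the rank variable of subset convolution [9] and Schost's deformation of truncated power series [10]. The interpolation points are Lenstra's [11]. The splitting of a Kronecker product in Lemma 6 is a standard device, related to the linear-space transform of [12]. For polynomial-space integer programming with few constraints, see [13].

**Time and space without subtraction.** Theorem 2 combines left-to-right dynamic programming on trees [14] with Savitch's recursion [15] applied to blocks of states, as in [16]. Our lower bound uses the parse trees of Jerrum and Snir [17]. It also uses recursive subdivision of time, which Beame, Beck and Impagliazzo [18] applied to resolution proofs. Lower bounds on the size of tropical circuits and formulas appear in [19, 20].

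## 2 Preliminaries

### 2.1 Decision trees and their metrics

We write $[s]=\{1,\dots,s\}$ and $[0..c]=\{0,\dots,c\}$. The indicator of a statement $E$ is $\mathbf 1[E]$.

The input contains a sample of $N$ examples, a set $F$ of $n\ge2$ Boolean features, a label set $L$, and a depth bound $1\le\Delta\le n$. A *path* $P$ is a sequence of at most $\Delta$ tests $f=0$ or $f=1$ on distinct features. As in the algorithm of [1], the hypothesis space $\mathcal M_\Delta$ consists of the trees of depth at most $\Delta$ that repeat no feature on a path. A leaf is specified by its path and label, $(P,\ell)$.

Let $R$ be a commutative semiring, and let $(A_1,\circ),\dots,(A_d,\circ)$ be finite monoids. Every leaf has a weight $\alpha(P,\ell)\in R$ and metric values $\sigma_j(P,\ell)\in A_j$. The weight $\alpha(t)$ of a tree is the product of its leaf weights. Its $j$-th metric $\sigma_j(t)$ is the $\circ$-product of the values $\sigma_j(P,\ell)$, with each $1$-branch taken before the corresponding $0$-branch.

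This includes the decomposable metrics of [1], whose leaf values depend on the label and the examples reaching the leaf. Put
$$A=A_1\times\dots\times A_d,\qquad M=|A|,\qquad m=\max\{2,|A_1|,\dots,|A_d|\},\qquad \sigma=(\sigma_1,\dots,\sigma_d).$$

### 2.2 The problem

**Definition 1 (ADTC [1]).** The *model behavior tensor* is
$$T(k)=\sum_{t\in\mathcal M_\Delta:\ \sigma(t)=k}\alpha(t),\qquad k\in A.$$
Given a constraint $\phi:A\to\{0,1\}$, the task is to compute $\mathrm{ADTC}=\sum_{k:\,\phi(k)=1}T(k)$. A tree is *good* if $\phi(\sigma(t))=1$.

We assume that leaf values, monoid operations and $\phi$ can be evaluated in polynomially many steps. This holds for the constraint formulas of [1], which are Boolean combinations of rational inequalities. The notation $O^*$ hides a polynomial in the input length, $d$ and $m$. The degree of this polynomial does not depend on $d$ or $\Delta$.

## 3 Space-Efficient Algorithm

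We first state our assumptions (Sec. 3.1). We then express the tensor through unconstrained scalar queries (Sec. 3.2) and apply the constraint without forming the tensor (Sec. 3.3). The main theorem follows in Sec. 3.4.

### 3.1 Assumptions on queries

Throughout this section, $R$ is a commutative ring and all metrics are standard in the following sense.

**Definition 2 (Standard metrics).** A metric is *standard* if its monoid is of one of two kinds.

1. A *capped sum* is $[0..c]$ with $v\circ v'=\min\{v+v',c\}$, ordered in the usual way.
2. A *semilattice* is a commutative idempotent monoid, ordered by $v\preceq a$ if $v\circ a=a$.

In both cases the identity is the least element. We give $A$ the product order $\preceq$.

Size, error and contingency table entries are sums. Depth is the maximum of $|P|$ over the leaves, and support is a minimum, so both are semilattice metrics.

**Definition 3 (Narrow constraints).** A constraint is *narrow* if it is supplied as a rooted binary tree whose leaves are the $d$ metrics, each occurring once. The state of leaf $j$ is $k_j$. The state of an internal node is obtained from the states of its children by an explicit table of polynomial size. The state of the root determines $\phi(k)$.

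Sec. 4.1 gives examples. Narrowness is used only in Lemma 5.

### 3.2 From tensors to scalar queries

We use the unconstrained algorithm of [1] as a subroutine.

**Lemma 1 (Unconstrained ADTC [1, Theorem 1]).** For leaf weights $\beta$ in a commutative semiring, the sum $\sum_{t\in\mathcal M_\Delta}\prod_{(P,\ell)\in t}\beta(P,\ell)$ can be computed with $O^*(B)$ operations and $O^*(1)$ stored elements.

*Proof.* By distributivity, the sum $V(P)$ over all subtrees that can be attached at $P$ satisfies
$$V(P)=\sum_{\ell\in L}\beta(P,\ell)+\sum_{f\text{ not on }P}V(P,f{=}1)\,V(P,f{=}0).$$
The second sum is omitted when $|P|=\Delta$. Depth-first evaluation makes at most $2B$ calls and has recursion depth $\Delta$. ∎

The ring $R$ may lack suitable interpolation points, so we enlarge it. Choose a prime $p$ with $m\le p\le2m$, and let
$$K=R[\zeta]/(1+\zeta+\dots+\zeta^{p-1}),\qquad \omega_a=\sum_{i=0}^{a-1}\zeta^i\quad(0\le a<p).$$

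**Lemma 2 (Interpolation points [11]).** For $a\ne b$, the difference $\omega_a-\omega_b$ has an explicit inverse in $K$.

*Proof.* For $b<a$, the difference equals $\zeta^b\omega_{a-b}$, and $\zeta^p=1$. For $0<c<p$, choose $0<c'<p$ with $cc'\equiv1\pmod p$. Then $\omega_c\sum_{i<c'}\zeta^{ci}=\sum_{i<cc'}\zeta^i=1$. ∎

The next lemma turns a test on one metric into a combination of products over the leaves. An indeterminate $u$ pushes the unwanted terms to higher degree.

**Lemma 3 (Testing one metric).** For each $j$, there are polynomials $\chi_{j,a}(v),\gamma_j(k,a)\in K[u]$ of degree at most $m$, indexed by $a,k,v\in A_j$, such that
$$\sum_{a\in A_j}\gamma_j(k,a)\prod_{i=1}^r\chi_{j,a}(v_i)\equiv u^m\,\mathbf 1[v_1\circ\dots\circ v_r=k]\pmod{u^{m+1}}\tag{1}$$
for all $r\ge1$ and all $k,v_1,\dots,v_r\in A_j$. Moreover, $\gamma_j(k,a)=0$ unless $a\preceq k$. These polynomials can be computed in $m^{O(1)}$ operations.

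*Proof.* We omit the index $j$.

(1) Suppose that the monoid is a capped sum on $[0..c]$. Set $\chi_a(v)=(u\omega_a)^v$ for $a<c$, with $0^0=1$, and set $\chi_c(v)=1$. For $a\le k<c$, define
$$\lambda_{k,a}=\prod_{b\le k,\ b\ne a}(\omega_a-\omega_b)^{-1},\qquad \gamma(k,a)=u^{m-k}\lambda_{k,a}.$$
Put $\gamma(k,a)=0$ for $a>k$.

Let $e=v_1+\dots+v_r$ be the uncapped sum. For $k<c$, the left side of (1) is
$$u^{m-k+e}\sum_{a\le k}\lambda_{k,a}\,\omega_a^e.$$
If $e>k$, this is divisible by $u^{m+1}$. If $e\le k$, interpolate $x^e$ at $\omega_0,\dots,\omega_k$. Lagrange's formula is valid because the Vandermonde determinant is a unit by Lemma 2. Comparing coefficients of $x^k$ shows that the inner sum is $\mathbf 1[e=k]$. This proves (1) for $k<c$.

For the last row, put $\gamma(c,c)=u^m$ and $\gamma(c,a)=-\sum_{k<c}\gamma(k,a)$ for $a<c$. The left side of (1) is then congruent to $u^m(1-\mathbf 1[e<c])$, as required.

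(2) Suppose that the monoid is a semilattice with Möbius function $\mu$. Set $\chi_a(v)=\mathbf 1[v\preceq a]$. Set $\gamma(k,a)=u^m\mu(a,k)$ for $a\preceq k$, and $\gamma(k,a)=0$ otherwise. With $e=v_1\circ\dots\circ v_r$, the left side of (1) is
$$u^m\sum_{e\preceq a\preceq k}\mu(a,k)=u^m\,\mathbf 1[e=k].$$
The Möbius function is computed by inverting a unitriangular matrix of order at most $m$. ∎

From now on we work in $K'=K[u]/(u^{dm+1})$. This is a free $R$-module with basis $\zeta^iu^h$, where $i\le p-2$ and $h\le dm$. An element of $K'$ thus takes $O(dm^2)$ elements of $R$, and an operation takes polynomially many operations in $R$. The size stays polynomial because all metrics share the same $u$.

For $a,k\in A$, define
$$\Gamma(k,a)=\prod_{j=1}^d\gamma_j(k_j,a_j),\qquad g(a)=\sum_{t\in\mathcal M_\Delta}\ \prod_{(P,\ell)\in t}\Big(\alpha(P,\ell)\prod_{j=1}^d\chi_{j,a_j}(\sigma_j(P,\ell))\Big).$$
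By Lemma 1, one value $g(a)$ costs $O^*(B)$ operations and $O^*(1)$ stored elements.

**Lemma 4 (Correctness of the reduction).** In $K'$,
$$\sum_{k\in A}\sum_{a\in A}\phi(k)\,\Gamma(k,a)\,g(a)=u^{dm}\cdot\mathrm{ADTC}.\tag{2}$$

*Proof.* For each $k$, exchanging sums gives
$$\sum_a\Gamma(k,a)g(a)=\sum_t\alpha(t)\prod_{j=1}^d\Big(\sum_{a_j}\gamma_j(k_j,a_j)\prod_{(P,\ell)\in t}\chi_{j,a_j}(\sigma_j(P,\ell))\Big).$$
By (1), the $j$-th factor is $u^m(\mathbf 1[\sigma_j(t)=k_j]+uh_j)$ for some $h_j\in K[u]$. Modulo $u^{dm+1}$, the product of these factors is $u^{dm}\mathbf 1[\sigma(t)=k]$. The whole expression is therefore $u^{dm}T(k)$. Summing over the $k$ with $\phi(k)=1$ gives (2). ∎

### 3.3 Applying the constraint

Let $D\subseteq A$ be any downward-closed set that contains $\phi^{-1}(1)$ and has a polynomial-time membership test. The choice $D=A$ is always allowed.

**Lemma 5 (Narrow constraints).** If $\phi$ is narrow, then (2) can be evaluated with $O^*(|D|\,B)$ operations and $O^*(1)$ stored elements.

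*Proof.* Put $\psi(a)=\sum_k\phi(k)\Gamma(k,a)$. Since $\Gamma(k,a)=0$ unless $a\preceq k$, the function $\psi$ vanishes outside $D$. Hence (2) equals $\sum_{a\in D}\psi(a)g(a)$.

We list $D$ by backtracking, with polynomial delay and polynomial space. This is possible because a prefix extends to a member of $D$ exactly when padding it with identities gives a member of $D$.

It remains to compute $\psi(a)$ for a fixed $a$. For a node $v$ of the constraint tree and a state $x$, let $H_v(x)$ be the sum of $\prod_{j\text{ below }v}\gamma_j(k_j,a_j)$ over all assignments to the metrics below $v$ that give state $x$. At leaf $j$, we have $H_j(x)=\gamma_j(x,a_j)$. At a node with children $v',v''$ and table $\delta$, the children involve disjoint sets of metrics, so
$$H_v(x)=\sum_{\delta(x',x'')=x}H_{v'}(x')\,H_{v''}(x'').$$
Summing over the accepting states of the root gives $\psi(a)$ in polynomially many operations. ∎

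**Lemma 6 (Arbitrary constraints).** For every $\phi$ and every $1\le W\le M$, the sum (2) can be evaluated with $O^*(MB+M\sqrt{MB/W})$ operations and $O^*(W)$ stored elements.

*Proof.* Divide the coordinates into three consecutive, possibly empty, groups $X,Y,Z$. Let $M_X,M_Y,M_Z$ be the sizes of their index sets, and write $\Gamma=\Gamma_X\otimes\Gamma_Y\otimes\Gamma_Z$. For each pair $(k_X,a_Z)$ in turn, form two vectors of length $M_Y$:
$$\xi(k_Y)=\sum_{k_Z}\phi(k_X,k_Y,k_Z)\,\Gamma_Z(k_Z,a_Z),\qquad \eta(a_Y)=\sum_{a_X}\Gamma_X(k_X,a_X)\,g(a_X,a_Y,a_Z).$$
The sum of $\xi^{\top}\Gamma_Y\eta$ over all pairs is the left side of (2).

Applying $\Gamma_Y$ one coordinate at a time (Yates's algorithm) takes $O^*(M_Y)$ operations and stored elements. We recompute $g$ whenever it is needed. Each of the $M_XM_Z$ pairs then costs $O^*(M_Y(M_Z+M_XB))$ operations, for a total of $O^*(M(M_Z+M_XB))$.

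Let $x=\max\{1,\sqrt{M/(WB)}\}$. Choose $X$ to be the longest prefix with $M_X\le x$, and $Y$ to be the longest following run with $M_Y\le W$. Then $M_XB\le B+\sqrt{MB/W}$. If $Z$ is empty, then $M_Z=1$. Otherwise, maximality gives $M_X>x/m$ and $M_Y>W/m$, so
$$M_Z<\frac{m^2M}{xW}\le m^2\sqrt{MB/W}.\qquad∎$$

### 3.4 The main theorem

By Lemma 4, the answer is the coefficient of $\zeta^0u^{dm}$ in (2). Lemmas 5 and 6 therefore give the following.

**Theorem 1 (ADTC in polynomial space).** Let $R$ be any commutative ring, and let the metrics be standard. Then ADTC can be solved deterministically within the following bounds.

1. For a narrow constraint, the time is $O^*(|D|\,B\,t_R)$, where $|D|\le M$, and the space is $O^*(s_R)$.
2. For an arbitrary constraint and any $1\le W\le M$, the time is $O^*\big((MB+M\sqrt{MB/W})\,t_R\big)$ and the space is $O^*(W s_R)$.

In part (2), the choice $W=1$ gives space $O^*(s_R)$ for every constraint. The choice $W=\lceil M/B^C\rceil$, for any constant $C$, keeps the time bound $O^*(Mn^{O(\Delta)}t_R)$ of [1].

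The truncated tensors of [1] discard overflowing sums. In our terms, $\phi$ rejects every index in which a sum has reached its cap. Since $\Gamma(k,a)=0$ unless $a\preceq k$, both sums in (2) can then be restricted to the remaining indices. Thus overflow values need not be counted in $M$.

## 4 Extensions

### 4.1 Constraints on many contingency tables

Suppose that the metrics form blocks of constant size, such as the false positive and false negative counts of each group. One block may hold global metrics. Use a constraint tree that reads the global block first and then adds one block at a time. Each of the following constraints needs only polynomially many states.

- **A conjunction of tests, each on one block and the global block.** The state holds the global block and one bit. This covers a bound on the F1-score of every group, or on the deviation of every group from an overall rate.
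- **A bound on the largest gap in a rational score between two groups.** The state holds the metric values of the best and worst blocks so far. This covers demographic parity and equal opportunity. It also covers equalized odds as defined in [1], because $|x|+|y|=\max\{|x+y|,|x-y|\}$.
- **A linear inequality with polynomially bounded integer coefficients.** The state holds the partial sum.

Any Boolean combination of a constant number of these constraints is narrow as well. The groups may overlap.

The set $D$ can also save time. Suppose that the groups partition the sample, the $d$ metrics are their false positive and false negative counts, and at most $e$ errors are allowed in total. We may take $D=\{k:\sum_jk_j\le e\}$. The factor $(e+1)^d$ in the time bound of [1] then becomes $\binom{e+d}{d}\le2^{e+d}$.

### 4.2 Deciding, counting and minimizing error

The three tasks in [1, Lemma 1] use semirings that are not rings. In addition, a count can have exponentially many bits in $\Delta$. We handle both issues with the following known result [21, 22]. Given the residues of a nonnegative integer modulo $J$ distinct odd primes of $O(\log J)$ bits whose product exceeds it, its binary expansion can be computed in $O(\log J)$ work space.

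**Corollary 1 (Weights with few generators).** Let $R$ be any commutative semiring, and let the metrics be standard. Suppose that $\alpha(P,\ell)=\prod_{i=1}^r w_i^{e_i(P,\ell)}$ for a constant number of elements $w_i\in R$. Suppose also that the exponents are nonnegative integers computable in polynomial time, and that their sums over the leaves of any tree are bounded by a polynomial.

Then the time bounds of Theorem 1 hold with an extra factor $2^{O(\Delta)}$. The algorithm stores $O(1)$ elements of $R$, together with $O^*(1)$ bits in part (1) or $O^*(W)$ bits in part (2).

*Proof.* Add the $r$ exponent sums as metrics. This multiplies $M$ and $|D|$ by a polynomial. For each of the polynomially many exponent vectors $e$, let $c_e$ count the good trees with that vector. Requiring the vector to equal $e$ preserves narrowness, and
$$\mathrm{ADTC}=\sum_e c_e\prod_iw_i^{e_i}.$$

Writing trees in prefix notation shows that $c_e<2^J$ for $J=2^{\Delta+1}\lceil\log_2(n+|L|+1)\rceil$. For each of the first $J$ odd primes $q$, Theorem 1 over $\mathbb Z/q\mathbb Z$ with unit weights computes $c_e\bmod q$.

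Run the conversion algorithm, recomputing a residue whenever one of its bits is read. This produces any requested bit of $c_e$ with $J^{O(1)}$ calls to Theorem 1. Reading the bits from the most significant one, we form $c_e\cdot1_R$ by doubling and adding. ∎

Deciding and counting have $r=0$. Minimizing the error over the min-plus semiring has $r=1$. The proof also shows that the exact number of good trees can be printed using polynomially many bits of working memory.

### 4.3 Arbitrary semirings and metrics

We now drop the assumptions of Sec. 3.1.

**Theorem 2 (Trade-off over semirings).** For every semiring, all metric monoids, every constraint and every integer $1\le q\le M$, ADTC can be solved in $O^*(MBq^\Delta t_R)$ time and $O^*((M/q)s_R)$ space. The algorithm only adds and multiplies weights.

*Proof.* For a path $P$, define an $A\times A$ matrix $U_P$. Its entry $(k,k')$ is the total weight of the subtrees $t$ that can be attached at $P$ and satisfy $k\circ\sigma(t)=k'$. Associativity and distributivity give
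$$U_P=\sum_{\ell\in L}E_{P,\ell}+\sum_{f\text{ not on }P}U_{P,f=1}\,U_{P,f=0},$$
where the second sum is omitted at depth $\Delta$. Row $k$ of $E_{P,\ell}$ has the single entry $\alpha(P,\ell)$, in column $k\circ\sigma(P,\ell)$.

Split $A$ into $q$ lexicographic intervals, called blocks, of size at most $\lceil M/q\rceil$. For blocks $I,J$ and a row vector $x$ indexed by $I$, the procedure $\mathrm{Push}(P,I,J,x)$ returns $x\,U_P[I,J]$. It applies the matrices $E_{P,\ell}$ directly. If $|P|<\Delta$, then for every unused feature $f$ and every block $H$, it adds
$$\mathrm{Push}\big((P,f{=}0),\,H,\,J,\ \mathrm{Push}((P,f{=}1),\,I,\,H,\,x)\big).$$

The tensor $T$ is the row of $U_\emptyset$ indexed by the identity of $A$. We compute it one block at a time and add up the entries accepted by $\phi$. There are at most $2q(2nq)^\Delta$ calls. Each costs $O^*(M/q)$ operations, if the addition of a returned vector is charged to the call that returns it. Each recursion level holds $O(1)$ vectors. ∎

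The case $q=1$ also supplies a step missing from the analysis in [1]. That analysis charges a tensor operation by the number of cells, whereas direct convolution over a general semiring takes up to $M^2$ operations. The procedure above uses no convolution.

## 5 Lower Bound

With small memory, Theorem 2 is much slower than Theorem 1. We show that this is unavoidable. Logarithms are to base two.

### 5.1 Semiring programs and hard instances

**Definition 4 (Semiring programs).** A *semiring program* is a sequence of $\tau$ instructions on $W$ registers, which are initially zero. An instruction overwrites a register with the sum or product of two operands. An operand is a register, an input weight, or a constant in $\mathbb N$. The last instruction gives the output. The program is *correct* for an instance if it computes ADTC over $\mathbb N$ for all values of the input weights.

The program may depend arbitrarily on the data, the metrics and the constraint. Input weights can be read repeatedly and do not occupy registers.

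Fix an integer $c\ge1$, and put
$$s=2^\Delta,\qquad \nu=s^c,\qquad Q=\nu^d,\qquad b=12\log Q,\qquad \pi=9s^2/Q.$$

**Lemma 7 (Dispersed subset sums).** There are vectors $v_1,\dots,v_s\in[0..\nu-1]^d$ such that, for every $I\subseteq[s]$ with $|I|\ge b$ and every $k\in\mathbb Z^d$, a uniform $y\in\{0,1\}^s$ satisfies
$$\Pr\Big[\sum_{i\in I}y_iv_i=k\Big]\le\pi.$$

*Proof.* It suffices to prove the bound modulo $\nu$. Choose the vectors independently and uniformly from $\mathbb Z_\nu^d$, and let $h=3\log Q$.

Fix $2h$ indices and expose their vectors in order. Let $\mu$ be the distribution of a random subset sum of the vectors exposed so far. Exposing $v$ changes $\|\mu\|_2^2$ to
$$\tfrac12\|\mu\|_2^2+\tfrac12\langle\mu,\mu(\cdot-v)\rangle\le\|\mu\|_2^2.$$
The inner product is nonnegative and has expectation $1/Q$.

Call the step *bad* if $\|\mu\|_2^2>\pi$ and the inner product exceeds $\|\mu\|_2^2/2$. By Markov's inequality, a step is bad with probability at most $2/(9s^2)$, conditioned on any past. While $\|\mu\|_2^2>\pi$, every other step multiplies the squared norm by at most $3/4$.

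Since $(3/4)^h\le1/Q<\pi$, the final squared norm can exceed $\pi$ only if at least $h$ steps are bad. This has probability at most
$$4^h\big(2/(9s^2)\big)^h=(8/9)^hs^{-2h}.$$
By a union bound, some choice of vectors gives $\|\mu\|_2^2\le\pi$ for every set of $2h$ indices.

A set $I$ of size at least $b=4h$ contains two disjoint sets of size $2h$. By Cauchy–Schwarz, the convolution of their distributions has all point probabilities at most $\pi$. Adding further independent terms cannot increase the largest point probability. ∎

**The instance.** There are $n=\Delta$ features and labels $0,1$. Identify the feature vectors with the *positions* $i\in[s]$, and place $\nu$ examples at each position, so that $N=s^{c+1}$.

Group $j$ contains $(v_i)_j$ of the examples at position $i$. The metric $\sigma_j$ counts the members of group $j$ that are predicted $1$. Its values lie in $[0..N-1]$, so $M=N^d$.

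One example at position $i$ has the input weight $z_{i,\ell}$ when it is predicted $\ell$. All other examples have weight $1$. The weight of a leaf is the product of the weights of its examples.

A tree with prediction vector $y\in\{0,1\}^s$ has metric vector $\sum_iy_iv_i$ and weight $z^y=\prod_iz_{i,y_i}$. Every $y$ is realized by some tree. Choose $k^*$ so that
$$C=\Big\{y:\sum_iy_iv_i=k^*\Big\}$$
has at least $2^s/M$ elements, and impose the narrow constraint $\sigma=k^*$. Then ADTC is a polynomial whose monomials are exactly the $z^y$ with $y\in C$.

### 5.2 Cutting parse trees at stored values

Fix a correct program. View its instructions as gates, where a register operand refers to the last gate that wrote that register. The output polynomial agrees with ADTC on all natural inputs, so the two polynomials are identical.

A *parse tree* of a gate is obtained by unfolding it, keeping one operand of each sum and both operands of each product. We consider only parse trees with no zero constant. As there is no cancellation, their monomials are exactly the monomials of the gate.

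Suppose that a gate $g$ occurs in a parse tree of the output. Replacing its subtree by any other parse tree of $g$ again gives a monomial $z^y$ with $y\in C$. Consequently, there are $I_g\subseteq[s]$ and $k_g\in\mathbb Z^d$, depending only on $g$, such that every monomial of $g$ has the form
$$\prod_{i\in I_g}z_{i,y_i}\qquad\text{with}\qquad\sum_{i\in I_g}y_iv_i=k_g.\tag{3}$$

For each $y\in C$, fix a parse tree of the output with monomial $z^y$, and delete all subtrees that contain no variable. The resulting tree $\mathcal P_y$ has $s$ leaves, one for each position.

No gate occurs twice in $\mathcal P_y$. Two occurrences cannot be nested, because execution times increase towards the root. They cannot be disjoint either, because both would contain the positions in $I_g\ne\emptyset$.

A set of $\rho$ non-root gates *splits* $\mathcal P_y$ if deleting the edges to their parents leaves $\rho+1$ components, each containing at least $b$ of the $s$ leaves. Let $\Lambda=\lceil\log\tau\rceil$.

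**Lemma 8 (Splitting at stored gates).** Let $1\le\rho\le\Delta$ be an integer with $2^\rho\,b\,(2+\Delta\Lambda)<s$. There are sets of gates $X_1,\dots,X_\tau$, each of size at most $W\Lambda$, such that every $\mathcal P_y$ is split by $\rho$ gates from a single $X_\theta$.

*Proof.* A binary search for $\theta$ in the time interval $[\tau]$ uses at most $\Lambda$ midpoints, each lying between two consecutive instructions. Let $X_\theta$ consist of the gates whose values are in registers at these midpoints.

Fix $y$. Call a node of $\mathcal P_y$ *large* if it has at least $b$ leaves below it. The large nodes are gates, and they form a connected set containing the root. Charge each leaf to its lowest large ancestor. Each large node receives fewer than $2b$ leaves. The *mass* of a set of large nodes is its total charge.

We maintain a binary search interval and a connected set $Z$ of large nodes executed within it. Initially, the interval is $[\tau]$ and $Z$ consists of all large nodes. In each round, cut every edge of $Z$ whose child is executed before the midpoint and whose parent is executed after it. These children are in registers at the midpoint. None is an ancestor of another, because times increase towards the root.

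If more than $\Delta$ edges are cut in one round, choose $\rho$ of their children. Each has at least $b$ leaves below it, and the remaining component contains the subtree of another large child. These $\rho$ gates split $\mathcal P_y$. They lie in $X_\theta$ for any $\theta$ in the current interval, so we are done.

Otherwise, $Z$ falls into at most $\Delta+1$ pieces, each executed within one half of the interval. Keep a piece of largest mass and its half, and discard the other pieces. Let $x_i$ be the mass kept in round $i$, and let $h_i$ count the pieces of mass at least $b$ discarded in that round. Then $x_0=s$ and
$$x_{i-1}\le(1+h_i)x_i+\Delta b\le2^{h_i}x_i+\Delta b.$$

After at most $\Lambda$ rounds, the interval is a single instruction $\theta$. The set $Z$ is then one node, of mass below $2b$. With $H=\sum_ih_i$, we obtain $s\le2^Hb(2+\Delta\Lambda)$. Hence $H\ge\rho+1$.

The edges cut in all rounds therefore divide $\mathcal P_y$ into components, at least $\rho+1$ of which have $b$ or more leaves. Mark $\rho+1$ such components. While an unmarked component remains, restore a cut edge incident to it, and let the merged component inherit any mark. At the end, exactly $\rho$ edges remain cut. Their children lie in $X_\theta$ and split $\mathcal P_y$. ∎

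### 5.3 The time–space trade-off

**Theorem 3 (Lower bound for semiring programs).** For every $\varepsilon\in(0,1)$, there is $\Delta_0$ such that the following holds for all $\Delta\ge\Delta_0$ and $1\le d\le2^{\varepsilon\Delta/5}$. There is an instance with $n=\Delta$ features, $N=2^{O(\Delta/\varepsilon^2)}$ examples, $d$ sum metrics, $M=N^d$ cells and a narrow constraint, on which every correct semiring program with $W\le M^{1-\varepsilon}$ registers has length
$$\tau\ge(M/W)^{(1-\varepsilon)\Delta}.$$

*Proof.* Use the instance of Sec. 5.1 with $c=\lceil16/\varepsilon^2\rceil$. Put $r=M/W\ge M^\varepsilon$ and $\rho=\lceil(1-\varepsilon/2)\Delta\rceil$.

We may assume $\tau<M^\Delta$, so that $\Lambda\le(c+1)d\Delta^2$. Since $b=12cd\Delta$,
$$b(2+\Delta\Lambda)=O_\varepsilon(d^2\Delta^4)=O_\varepsilon(2^{2\varepsilon\Delta/5}\Delta^4).$$
For large $\Delta$, the hypothesis of Lemma 8 therefore holds, and also $9\Lambda\le s$.

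Fix a set $G$ of $\rho$ gates that splits some $\mathcal P_y$. The sets $I_g$ for $g\in G$, together with $[s]$, are distinct, and any two are nested or disjoint. Remove from each of them the members of this family that it properly contains. The resulting $\rho+1$ disjoint sets are the leaf sets of the components. Each has size at least $b$, and they depend only on $G$.

By (3), the sum of $y_iv_i$ over each of these sets is obtained from $k^*$ and the $k_g$ by subtraction. It is thus the same for all $y$ such that $G$ splits $\mathcal P_y$. By Lemma 7 and independence across disjoint sets, there are at most $2^s\pi^{\rho+1}$ such $y$.

By Lemma 8, at most $\tau(W\Lambda)^\rho$ sets $G$ account for all of $C$. Since $|C|\ge2^s/M$,
$$\tau\ge(M\pi)^{-1}(\pi W\Lambda)^{-\rho}.$$
Our parameters give
$$M\pi\le M\pi\Lambda=9s^{d+2}\Lambda\le s^{4d}=M^{4/(c+1)}\le r^{\varepsilon/4}.$$
Hence $\pi W\Lambda\le r^{-(1-\varepsilon/4)}$, and
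$$\tau\ge r^{(1-\varepsilon/4)(1-\varepsilon/2)\Delta-\varepsilon/4}\ge r^{(1-\varepsilon)\Delta}.\qquad∎$$

On these instances, $M\ge2^\Delta$, so $n^{O(\Delta)}\le M^{O(\log\Delta)}$. Thus semiring programs with $M^{1-\varepsilon}$ registers cannot achieve even $M^{O(1)}n^{O(\Delta)}$ operations.

Conversely, the algorithm of Theorem 2 is a semiring program with $O(\Delta M/q)$ registers on these instances. If $W\le M^{1-\varepsilon}$ is at least a sufficiently large constant times $\Delta$, we can take $q=O(\Delta M/W)$. The length is then $(M/W)^{\Delta+O_\varepsilon(\log\Delta)}$, so the leading constant in the exponent is tight.

## 6 Conclusion

The exponential memory in the main theorem of [1] can be removed for standard metrics over all commutative rings, and for the three semiring tasks that motivate ADTC. For narrow constraints, the time bound is retained. For programs that only add and multiply arbitrary weights, reducing the memory by a factor $r\ge M^\varepsilon$ requires about $r^\Delta$ operations in the worst case. Our analysis is theoretical, and we have not implemented the algorithms.

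Two questions remain open. The first is whether Theorem 1 extends to all finite commutative monoids. The second is whether arbitrary constraints admit polynomial space and $M^{1+o(1)}n^{O(\Delta)}$ time. For $W=1$, Lemma 6 evaluates a depth-two linear circuit for $\Gamma$. Recent lower bounds for such circuits [23] suggest that a positive answer would need a different method.
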